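\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the reduction of linear consensus problems with infinite memory to a scalar renewal equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linear consensus problem on a fixed finite directed network in which every link has its own distribution of propagation delays, with no restriction on supports, moments or tails. When the zero eigenvalue of the Laplacian is simple, we prove that all agents approach the solution of one explicit scalar renewal equation, uniformly over bounded sets of initial histories. Such a network reaches consensus from every bounded continuous history if and only if the delays in its root component have finite means, and one formula gives the consensus value whenever it exists.
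\end{abstract}

\section{Consensus problems with infinite memory}
\label{sec:intro}

When agents exchange information over a network, each of them compares its present state with states that its neighbors held in the past. A general linear time-invariant model of this situation is
\begin{equation}
\dot x_i(t)=\sum_{j\in V}a_{ij}\left(\int_{[0,\infty)}x_j(t-r)\,\mu_{ij}(dr)-x_i(t)\right),\qquad i\in V,\ t\ge0.
\label{sys}
\end{equation}
Here $V=\{1,\dots,n\}$, the weights $a_{ij}$ are nonnegative, and the Borel probability measure $\mu_{ij}$ describes the \emph{propagation delay} from $j$ to $i$. Its mean $\bar\tau_{ij}$ may be infinite, and delayed self-connections are allowed. The initial condition is $x=\phi$ on $(-\infty,0]$. The \emph{history} $\phi$ belongs to the space $\mathcal C$ of bounded continuous functions $(-\infty,0]\to\mathbb R^n$, with norm $\|\phi\|=\sup_{i,s}|\phi_i(s)|$. A solution \emph{synchronizes} if $x_i(t)-x_j(t)\to0$ for all $i,j$. It \emph{reaches consensus} if all $x_i(t)$ converge to one number $c$, the \emph{consensus value}.

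Write $A=[a_{ij}]$, $d_i=\sum_ja_{ij}$, $D=\mathrm{diag}(d_1,\dots,d_n)$, and let $L=D-A$ be the Laplacian. The basic connectivity condition is the following.
\begin{quote}
\textbf{(H1)} The eigenvalue $0$ of $L$ has algebraic multiplicity one.
\end{quote}
Under (H1) there is a unique probability vector $\pi$ with $\pi L=0$. Atay \cite[Theorem 1]{Atay} considered the case where $a_{ii}=0$ and all links share one compactly supported distribution $\mu$, with mean $\bar\tau$. He proved that (H1) implies consensus, with the value
\begin{equation}
c=\frac{1}{1+\bar\tau\langle\pi,D\one\rangle}\left\langle\pi,\ \phi(0)+D\int\!\!\int_{-r}^0\phi(s)\,ds\,\mu(dr)\right\rangle,
\label{atay}
\end{equation}
where $\one=(1,\dots,1)^\top$.

Bounded delays that depend on the link are treated in \cite{SBP,SB,NBR}, and time-varying discrete delays in \cite{LLC,PC}. Pignotti and Wang \cite{PW} allow infinite memory with symmetric, exponentially decaying kernels, in a model where the agent's own state is delayed too. For \eqref{sys}, convergence under finite mean delays can be derived from the Markov renewal theorem \cite{Cinlar,Alsmeyer}. If the means are infinite, that theorem shows that each bounded piece of the history is forgotten, but it does not describe the solution. Finer limit theorems for Markov renewal processes with infinite mean, such as those in \cite{PGS,Sohier}, assume regularly varying tails.

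We determine the asymptotic behavior of \eqref{sys} under (H1) alone. Define
\begin{equation}
\nu_j=\sum_i\pi_ia_{ij}\mu_{ij},\qquad K_j(t)=\nu_j((t,\infty)),\qquad K=\sum_jK_j,\qquad m(t)=1+\int_0^tK(s)\,ds,
\label{K}
\end{equation}
and associate with the history the functions
\begin{equation}
f(t)=\sum_j\int_{(t,\infty)}\phi_j(t-r)\,\nu_j(dr),\qquad q(t)=\langle\pi,\phi(0)\rangle+\int_0^tf(s)\,ds.
\label{q}
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that under (H1) we have $x_i(t)-y(t)\to0$ for every $i$, uniformly in $\|\phi\|\le1$, where $y$ solves the scalar renewal equation
\begin{equation}
y(t)+\int_0^tK(t-s)\,y(s)\,ds=q(t).
\label{scalar}
\end{equation}
In the setting of \cite{Atay}, $y$ converges to \eqref{atay}. If $m(\infty)=\infty$, then $y$ has no limit for an open dense set of histories, yet the whole network still follows it. To our knowledge the reduction is new in this case, also as a statement about Markov renewal processes.

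Section~\ref{sec:markov} sets up the dual Markov renewal process, and Section~\ref{sec:sync} uses it to estimate the disagreement between agents. The reduction to \eqref{scalar} is proved in Section~\ref{sec:reduction}. In Section~\ref{sec:value} we obtain necessary and sufficient conditions for consensus from all histories and compute the consensus value.

\section{Relation to Markov renewal processes}
\label{sec:markov}

We begin with a normalization. Fix $\lambda>\max_id_i$ and give agent $i$ an additional undelayed self-connection of weight $\lambda-d_i$; that is, replace the measure $a_{ii}\mu_{ii}$ by $a_{ii}\mu_{ii}+(\lambda-d_i)\delta_0$. This changes none of $x,L,\pi,K_j,f$. Next take $\lambda t$ as the time variable, which reparametrizes $x,y,q,m$ in the same way. We may therefore assume in all proofs that \emph{$A$ is a stochastic matrix with positive diagonal}.

The algebraic multiplicity of the eigenvalue $1$ of a stochastic matrix is the number of its closed communicating classes. Thus (H1) says that there is exactly one such class $R$, the \emph{root component}. Then $\pi_i>0$ precisely for $i\in R$, and $A^k\to\one\pi$. A pair $(i,j)$ with $i\in R$ and $a_{ij}>0$ is a \emph{root link}; necessarily $j\in R$. The measure $\nu_j$ has mass $\pi_j$, so $\nu=\sum_j\nu_j$ is a probability measure.

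Until the end of Section~\ref{sec:reduction} we assume (H1) and $\|\phi\|\le1$. The word ``uniformly'' refers to this set of histories, and $C$ denotes constants independent of $\phi$, of time and of the number of steps. The total variation norm of a signed measure $\sigma$ is written $\|\sigma\|$. We put
\[
\sigma*w(t)=\int_{[0,t]}w(t-r)\,\sigma(dr),
\]
so that only values at nonnegative times enter a convolution. The same convention applies to the convolution of two functions. Finally, $\varepsilon$ is the exponential distribution with mean one.

Let $M$ be the matrix of measures $M_{ij}=a_{ij}\,\varepsilon*\mu_{ij}$, and let $\bar M_i(t)=\sum_jM_{ij}((t,\infty))$. Variation of constants turns \eqref{sys} into
\begin{equation}
x=M*x+h,\qquad |h_i|\le\bar M_i,
\label{MRE}
\end{equation}
where
\[
h_i(t)=e^{-t}\phi_i(0)+\int_0^te^{-(t-s)}\sum_ja_{ij}\int_{(s,\infty)}\phi_j(s-r)\,\mu_{ij}(dr)\,ds.
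\]
The inequality in \eqref{MRE} holds because $h=\bar M$ for $\phi\equiv\one$.

The matrix $M$ is the kernel of a Markov renewal process $(X_k,T_k)$. The chain $X_k$ has transition matrix $A$, and $T_0=0$. Given the chain, the increments $T_k-T_{k-1}$ are independent with laws $\varepsilon*\mu_{X_{k-1}X_k}$. Hence $M^{*k}_{ij}(B)=\Prob_i(X_k=j,\,T_k\in B)$. Since $T_k\to\infty$, we have $\sum_{k\ge0}M^{*k}*\bar M=\one$. It follows that \eqref{sys} has the unique solution $x=\sum_{k\ge0}M^{*k}*h$, and that $|x_i|\le1$ and $|\dot x_i|\le2$.

Equation \eqref{scalar} corresponds in the same way to the random walk
\[
S_k=\sum_{l=1}^k(E_l+Y_l),
\]
where all $E_l$ and $Y_l$ are independent, with laws $\varepsilon$ and $\nu$ respectively. Let
\[
p(t)=\sum_{k\ge0}\E\big[e^{-(t-S_k)};\,S_k\le t\big],
\]
which is the density of $\sum_{k\ge1}\varepsilon^{*k}*\nu^{*(k-1)}$. For locally bounded measurable $g$ and locally absolutely continuous $w$,
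\begin{equation}
\dot w=-w+\nu*w+g\ \text{ a.e.}\iff w+K*w=w(0)+\int_0^tg\iff w=w(0)p+p*g.
\label{voc}
\end{equation}
The first equivalence follows by integration, since $K(t)=1-\nu([0,t])$. The last form follows by iterating $w=w(0)e^{-t}+\varepsilon*\nu*w+\varepsilon*g$. Applying \eqref{voc} to $w\equiv1$, $g=K$, and then to \eqref{scalar}, we get
\begin{equation}
p+p*K=1,\qquad y=\langle\pi,\phi(0)\rangle\,p+p*f.
\label{y}
\end{equation}
Thus $0\le p\le1$, and $|y|\le1$ because $|f|\le K$. The steps of the walk are absolutely continuous with mean $m(\infty)$, so the key renewal theorem \cite[Section XI.1]{Feller} gives
\begin{equation}
\lim_{t\to\infty}p(t)=1/m(\infty),\qquad\text{with }1/\infty=0.
\label{key}
\end{equation}

We shall need the following elementary smoothing estimates. The first rests on the standard symmetrization over independent summands, familiar from Fisher information proofs of the central limit theorem \cite{JB}.

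\begin{lem}
\label{lem:smooth}
Let $k\ge1$.
\begin{enumerate}
\item If $\mu$ is a probability measure on $[0,\infty)$ and $g\in L^2(\mu)$ has mean zero, then $\|\mu^{*(k-1)}*(g\mu)\|\le k^{-1/2}\|g\|_{L^2(\mu)}$.
\item If $\sigma$ is a probability measure on $[0,\infty)$, then $\|\varepsilon^{*k}*(\sigma-\delta_0)\|\le2k^{-1/2}\int r\,\sigma(dr)$.
\item If $\vartheta$ is a compactly supported finite signed measure with $\int d\vartheta=\int r\,\vartheta(dr)=0$, then $\|\varepsilon^{*k}*\vartheta\|=O(1/k)$ as $k\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z_1,\dots,Z_k$ be independent with law $\mu$. By symmetry,
\begin{equation}
\big(\mu^{*(k-1)}*(g\mu)\big)(B)=\E\Big[\frac1k\sum_{l=1}^kg(Z_l);\ Z_1+\dots+Z_k\in B\Big].
\label{exch}
\end{equation}
The average has $L^2$ norm $k^{-1/2}\|g\|_{L^2(\mu)}$, which proves the first statement.

The density $\gamma_k$ of $\varepsilon^{*k}$ is unimodal, and $\max\gamma_k\le k^{-1/2}$ by Stirling's formula. Its variation on $\mathbb R$ is therefore at most $2k^{-1/2}$, so $\|\gamma_k(\cdot-r)-\gamma_k\|_1\le2rk^{-1/2}$. Integration against $\sigma$ gives the second statement.

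For $k\ge4$ and $l=\lfloor k/2\rfloor$ we have $\|\gamma_k''\|_1\le\|\gamma_l'\|_1\|\gamma_{k-l}'\|_1=O(1/k)$. The density of $\varepsilon^{*k}*\vartheta$ equals
\[
\int\big(\gamma_k(t-r)-\gamma_k(t)+r\gamma_k'(t)\big)\,\vartheta(dr).
\]
By Taylor's formula its $L^1$ norm is at most $\frac12\|\gamma_k''\|_1\int r^2\,|\vartheta|(dr)$.
\end{proof}

\section{Convergence to synchrony}
\label{sec:sync}

The natural clock for \eqref{sys} is the number of steps that the dual process takes up to time $t$. We measure it by
\[
H(t)=\frac{1+t}{m(t)}.
\]
Since $K\le1$ and $K(t)\to0$, we have $1\le H(t)\le1+t$ and $H(t)\to\infty$. Since $m$ is nondecreasing, $H(s)\ge H(t)/2$ for $t/2\le s\le t$.

Put $z(t)=\langle\pi,x(t)\rangle$. Fix $r_0>0$ with $\mu_{ij}([0,r_0])\ge1/2$ for all root links.

\begin{prop}
\label{prop:sync}
Under (H1),
\begin{equation}
|x_i(t)-z(t)|\le CH(t)^{-1/2},\qquad i\in R,\ t\ge0.
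\label{rate}
\end{equation}
Moreover, $x_i(t-r)-z(t)\to0$ uniformly as $t\to\infty$, for every $i\in V$ and every fixed $r\ge0$.
\end{prop}

\begin{proof}
Let $\sigma$ be either a point mass $\delta_r$ or the measure $\varepsilon*\mu$, where $\mu$ is the delay distribution of a root link. Constants may depend on $\sigma$. We claim that
\begin{equation}
|\sigma*x_i(t)-x_i(t)|\le CH(t)^{-1/2},\qquad i\in R,\ t\ge1.
\label{shift}
\end{equation}
Fix $i\in R$. Let $\beta_k$ be the row vector of signed measures $\beta_{k,j}=M^{*k}_{ij}*(\sigma-\delta_0)$, $j\in R$, and put $\|\beta_k\|=\sum_j\|\beta_{k,j}\|$. We first show that
\begin{equation}
\|\beta_k\|\le C(k+1)^{-1/2}.
\label{beta}
\end{equation}
This is trivial for $k=0$. For $k\ge1$ let $\Lambda$ be the conditional law of $T_k$ given the chain, so that $\|\beta_k\|\le\E_i\|\Lambda*(\sigma-\delta_0)\|$. Since $\varepsilon^{*k}$ is a convolution factor of $\Lambda$, Lemma~\ref{lem:smooth}(2) settles the case $\sigma=\delta_r$.

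For $\sigma=\varepsilon*\mu$, let $N_k$ count the uses of the chosen link in the first $k$ steps. Then $\varepsilon^{*k}*\mu^{*N_k}$ is a factor of $\Lambda$. Let $\mu'$ be $\mu$ conditioned on $[0,r_0]$. We have $\mu-\mu'=g\mu$ with $|g|\le1$ and $\int g\,d\mu=0$, and
\[
\sigma-\delta_0=\varepsilon*(\mu-\mu')+(\varepsilon*\mu'-\delta_0).
\]
Lemma~\ref{lem:smooth} gives
\[
\|\Lambda*(\sigma-\delta_0)\|\le(N_k+1)^{-1/2}+2(1+r_0)k^{-1/2}.
\]
From any state of $R$, the link is used within the next $n$ steps with probability at least some $\theta>0$. Hence $N_k$ stochastically dominates a binomial variable with parameters $\lfloor k/n\rfloor$ and $\theta$, and $\E_i(N_k+1)^{-1}\le n/(\theta k)$. Jensen's inequality now yields \eqref{beta}.

Next we pass from a fixed number of steps to a fixed time. Iterate \eqref{MRE} $N$ times and convolve the $i$th component with $\sigma-\delta_0$. With $|\beta_k|$ denoting the vector of variation measures, we obtain
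\begin{equation}
|\sigma*x_i(t)-x_i(t)|\le\sum_{k<N}|\beta_k|*\bar M(t)+\|\beta_N\|.
\label{iterate}
\end{equation}
Let $I_k=\sum_j\int_{[0,t]}s\,|\beta_{k,j}|(ds)$. By \eqref{K},
\begin{equation}
I_0\le Cm(t),\qquad \E_j\min(T_1,t)\le m(t)/\pi_j\quad(j\in R).
\label{trunc}
\end{equation}
For $0\le s\le t$ and $s'\ge0$,
\[
(s+s')\,1_{\{s+s'\le t\}}+t\,1_{\{s+s'>t\}}\le s+\min(s',t).
\]
Integrate this against $|\beta_{k,j}|(ds)\,M_{jl}(ds')$ and sum over $j,l$. Since $|\beta_{k+1}|\le|\beta_k|*M$ entrywise, the result is
\[
I_{k+1}+t\,\big(|\beta_k|*\bar M\big)(t)\le I_k+Cm(t)\|\beta_k\|.
\]
We sum over $k<N$ and use \eqref{beta} and \eqref{trunc}. This bounds the right side of \eqref{iterate} by $C\sqrt N\,m(t)/t+CN^{-1/2}$. The choice $N=\lceil H(t)\rceil$ proves \eqref{shift}.

For $i\in R$ and $t\ge1$, equation \eqref{MRE} reads
\[
x_i-\sum_ja_{ij}x_j=\sum_ja_{ij}\big(\varepsilon*\mu_{ij}*x_j-x_j\big)+h_i.
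\]
Here $|h_i(t)|\le\bar M_i(t)\le Cm(t)/t$ by \eqref{trunc}. With \eqref{shift}, the right side is at most $CH(t)^{-1/2}$ in absolute value. The restriction of $I-A$ to $R$ has only constant vectors in its kernel, so \eqref{rate} follows for $t\ge1$. For $t<1$ it is trivial. Taking $\sigma=\delta_r$ in \eqref{shift} also shows that $z(t-r)-z(t)\to0$ uniformly.

Finally, for $i\in V$ let $\alpha_i=\limsup_{t\to\infty}\sup_{\|\phi\|\le1}|x_i(t)-z(t)|$. The supremum is a bounded Lipschitz function of $t$. By \eqref{MRE},
\[
|x_i(t)-z(t)|\le\sum_j\int_{[0,t]}|x_j(t-r)-z(t)|\,M_{ij}(dr)+2\bar M_i(t).
\]
The reverse Fatou lemma gives $\alpha\le A\alpha$. Hence $\alpha\le A^k\alpha\to\langle\pi,\alpha\rangle\one$, and this limit is zero by \eqref{rate}. The second assertion follows.
\end{proof}

\section{Reduction to a scalar equation}
\label{sec:reduction}

Averaging \eqref{sys} with the weights $\pi_i$ gives
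\begin{equation}
\dot z=-z+\sum_{j\in R}\nu_j*x_j+f.
\label{z}
\end{equation}
Its integrated form is
\begin{equation}
z+\sum_{j\in R}K_j*x_j=q.
\label{balance}
\end{equation}
This is the conservation law of \cite[Proposition 3]{Atay}, adapted to link-dependent delays and written so that its terms stay finite when the means do not.

Equation \eqref{scalar} results from replacing every $x_j$ in \eqref{balance} by $z$. If $K$ is not integrable, Proposition~\ref{prop:sync} alone does not justify this step, because the errors accumulate over an unbounded memory. Nor can we appeal to integrability of the resolvent of $K$. That resolvent is $-\dot p$, where $p$ is a Kingman $p$-function, and such functions can have unbounded variation; see \cite[Section 6]{GT}. We shall instead combine a bound on the accumulated \emph{squared} disagreement with a gain that comes from the heavy tails.

For $j\in R$ let $g_j=d\nu_j/d\nu-\pi_j$. Then $|g_j|\le1$, $\int g_j\,d\nu=0$, and $\sum_jg_j=0$ holds $\nu$-almost everywhere. For a bounded measurable $u:[0,\infty)\to\mathbb R^R$ define
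\[
\mathcal Bu=\sum_{j\in R}p*(g_j\nu)*u_j.
\]
The operator $\mathcal B$ annihilates functions whose components are all equal. Let $v_j=x_j-z$ for $j\in R$ and $t\ge0$. Since $\nu_j=\pi_j\nu+g_j\nu$, equations \eqref{z}, \eqref{voc} and \eqref{y} give the exact error formula
\begin{equation}
z-y=\mathcal Bv.
\label{error}
\end{equation}

Define
\[
\rho_{j,k}=\E\Big[\frac1k\sum_{l=1}^kg_j(Y_l)\ \Big|\ S_k\Big],\qquad \omega_k^2=k\sum_{j\in R}\E\rho_{j,k}^2\le n.
\]
By \eqref{exch}, the measure $\varepsilon^{*k}*\nu^{*(k-1)}*(g_j\nu)$ assigns to a set $B$ the mass $\E[\rho_{j,k};\,S_k\in B]$. We extend $u$ and $v$ by zero to negative times and write $|\cdot|$ for the Euclidean norm on $\mathbb R^R$. Then $\mathcal Bu(t)=\sum_{k\ge1}\sum_j\E[\rho_{j,k}\,u_j(t-S_k)]$, and so
\begin{equation}
|\mathcal Bu(t)|\le\sum_{k\ge1}\frac{\omega_k}{\sqrt k}\,\big(\E|u(t-S_k)|^2\big)^{1/2}.
\label{B}
\end{equation}
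The next lemma provides the gain.

\begin{lem}
\label{lem:gain}
If $\int r^2\,\nu(dr)=\infty$, then $\omega_k\to0$.
\end{lem}

\begin{proof}
Let $\mathcal N$ consist of those $g\in L^2(\nu)$ that vanish outside a bounded interval and satisfy $\int g\,d\nu=\int rg(r)\,\nu(dr)=0$. Suppose that $\psi\in L^2(\nu)$ is orthogonal to $\mathcal N$. On each interval $[0,b]$, the function $\psi$ then agrees $\nu$-almost everywhere with an affine function. For large $b$ the restriction of $\nu$ to $[0,b]$ has at least two points in its support, so this affine function does not depend on $b$. Its slope is zero, because $r\mapsto r$ is not in $L^2(\nu)$. Thus $\mathcal N^\perp$ consists of the constants, and each $g_j$ lies in the closure of $\mathcal N$.

For $g\in\mathcal N$, parts (1) and (3) of Lemma~\ref{lem:smooth} give
\[
\sqrt k\,\E|\rho_{j,k}|=\sqrt k\,\|\varepsilon^{*k}*\nu^{*(k-1)}*(g_j\nu)\|\le\|g_j-g\|_{L^2(\nu)}+O(k^{-1/2}).
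\]
Letting $k\to\infty$ and then $g\to g_j$, we find $\sqrt k\,\|\rho_{j,k}\|_1\to0$. Since $|g_j|\le1$, we also have $\E(\sum_{l\le k}g_j(Y_l))^4\le3k^2$, so $\sqrt k\,\|\rho_{j,k}\|_4\le3^{1/4}$. The lemma follows from $\|\rho\|_2\le\|\rho\|_1^{1/3}\|\rho\|_4^{2/3}$.
\end{proof}

We measure the disagreement accumulated along the walk by
\[
\mathcal E(t)=\sum_{k\ge0}\E|v(t-S_k)|^2,\qquad \mathcal E^*(t)=1+\sup_{0\le s\le t}\mathcal E(s).
\]
Applying the Cauchy--Schwarz inequality to the whole series in \eqref{B} would produce the sum $\sum_k\omega_k^2/k$, which Lemma~\ref{lem:gain} does not control. We therefore show that the series is dominated by the terms with $k$ of order $H(t)$.

\begin{lem}
\label{lem:local}
The quantity $\mathcal E^*(t)$ is finite for every $t$. There is a bounded function $\Omega$, independent of $\phi$, such that
\[
|\mathcal Bu(t)|\le\Omega(t)\sqrt{\mathcal E^*(t)}
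\]
whenever $|u|\le2|v|$ pointwise. If $\omega_k\to0$, then $\Omega(t)\to0$ as $t\to\infty$.
\end{lem}

\begin{proof}
Write $H=H(t)$. We use two classical truncated-mean estimates (cf.\ \cite{Erickson}):
\begin{equation}
\sum_{k\ge0}\Prob(S_k\le t)\le4H,\qquad \Prob(S_k>t/2)\le4k/H.
\label{wald}
\end{equation}
For the first, truncate the steps at $1+t$. The truncated steps have mean at least $\E\min(E_1,1)+\E\min(Y_1,t)\ge m(t)/2$. Their sum up to the first passage above $t$ is at most $2(1+t)$, so Wald's identity gives the bound. For the second, $\Prob(S_k>t/2)\le(2/t)\,\E\min(S_k,t)\le2km(t)/t$ suffices when $t\ge1$, and the case $t<1$ is trivial. The first estimate shows that $\mathcal E^*(t)<\infty$.

For $N\ge1$ let $F_N=\sum_{N\le k<2N}\E|v(t-S_k)|^2$. We claim that
\begin{equation}
F_N\le C\,\mathcal E^*(t)\min(N/H,\,H/N).
\label{block}
\end{equation}
By the Markov property and \eqref{wald},
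\[
NF_N\le\sum_{k\ge0}(k+1)\,\E|v(t-S_k)|^2=\sum_{l\ge0}\E\big[\mathcal E(t-S_l);\,S_l\le t\big]\le4H\,\mathcal E^*(t).
\]
This is one half of \eqref{block}. For the other, note that $|v(t-S_k)|^2\le C/H$ on the event $S_k\le t/2$, by \eqref{rate}. These events contribute at most $CN/H$ to $F_N$. Let $\kappa=\min\{k:S_k>t/2\}$. By the strong Markov property, the remaining contribution is at most
\[
\E\big[\mathcal E(t-S_\kappa);\ \kappa<2N,\ S_\kappa\le t\big]\le\mathcal E^*(t)\,\Prob(S_{2N}>t/2)\le8\,\mathcal E^*(t)N/H.
\]
This proves \eqref{block}.

Now split the series \eqref{B} into the blocks $2^b\le k<2^{b+1}$ and apply the Cauchy--Schwarz inequality in each. The sum of $1/k$ over a block is at most one. By \eqref{block}, the asserted bound holds with
\[
\Omega(t)=C\sum_{b\ge0}\Big(\sup_{k\ge2^b}\omega_k\Big)\min\Big(\frac{2^b}{H(t)},\frac{H(t)}{2^b}\Big)^{1/2}.
\]
The sum over $b$ of the last factor is bounded by an absolute constant, and for fixed $b$ this factor tends to zero as $t\to\infty$. Both properties of $\Omega$ follow.
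\end{proof}

To bound $\mathcal E$ we apply the same estimate to the squares of the states, using the usual \emph{carr\'e du champ} identity for a jump process.

\begin{prop}
\label{prop:energy}
Under (H1), $\mathcal E^*(t)\le C$ for all $t\ge0$ and all $\|\phi\|\le1$.
\end{prop}

\begin{proof}
For $i\in R$ and $t\ge0$ put
\[
\Gamma_i(t)=\sum_ja_{ij}\int_{[0,\infty)}\big(x_j(t-r)-x_i(t)\big)^2\,\mu_{ij}(dr),\qquad\Gamma=\sum_{i\in R}\pi_i\Gamma_i,
\]
where $x=\phi$ at negative times. Expanding the square and using \eqref{sys}, we get
\[
\frac{d}{dt}x_i(t)^2=-x_i(t)^2+\sum_ja_{ij}\int_{[0,\infty)}x_j(t-r)^2\,\mu_{ij}(dr)-\Gamma_i(t).
\]
Thus the squares solve \eqref{sys} with the forcing $-\Gamma_i$. Let $\tilde y$ be the solution of \eqref{scalar} for the history $(\phi_j^2)_j$, and let $u_j=x_j^2-z^2$. The derivation of \eqref{error} now gives
\[
\sum_{i\in R}\pi_ix_i^2=\tilde y+\mathcal Bu-p*\Gamma.
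\]
The left side is nonnegative, $\tilde y\le1$, and $|u|\le2|v|$. By Lemma~\ref{lem:local},
\begin{equation}
p*\Gamma(s)\le1+C\sqrt{\mathcal E^*(t)},\qquad0\le s\le t.
\label{diss}
\end{equation}

We next bound $v$ in terms of $\Gamma$. By Jensen's inequality, $\dot x_j^2\le\Gamma_j$. Hence, for a root link $(i,j)$ and $0\le r\le r_0\le s$,
\[
|x_j(s)-x_i(s)|^2\le2|x_j(s-r)-x_i(s)|^2+2r_0\int_{s-r_0}^s\Gamma_j(s')\,ds'.
\]
Average this over $\mu_{ij}$ conditioned on $[0,r_0]$. The right side is then at most $C(\Gamma(s)+\varepsilon*\Gamma(s))$. The root links connect $R$, and $v$ is bounded on $[0,r_0]$, so
\begin{equation}
|v(s)|^2\le C\big(\Gamma(s)+\varepsilon*\Gamma(s)+e^{-s}\big),\qquad s\ge0.
\label{poincare}
\end{equation}

By the definition of $p$, we have $\mathcal E=|v|^2+\nu*p*|v|^2$. Insert \eqref{poincare} in the second term, and recall that $p\le1$ and that $\nu$ and $\varepsilon$ are probability measures. With \eqref{diss} we obtain
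\[
\mathcal E^*(t)\le C\Big(1+\sup_{0\le s\le t}p*\Gamma(s)\Big)\le C\sqrt{\mathcal E^*(t)}.
\]
Since $\mathcal E^*(t)$ is finite, the proposition follows.
\end{proof}

We can now prove the main result.

\begin{thm}
\label{thm:main}
Assume (H1), and let the $\mu_{ij}$ be arbitrary probability measures on $[0,\infty)$. For $\phi\in\mathcal C$ let $x$ be the solution of \eqref{sys}, and let $y$ be the solution of \eqref{scalar}, with $K$ and $q$ given by \eqref{K} and \eqref{q}. Then
\[
\lim_{t\to\infty}\ \sup_{\|\phi\|\le1}\ \max_{i\in V}|x_i(t)-y(t)|=0.
\]
If $m(\infty)<\infty$, then moreover $y(t)\to q(\infty)/m(\infty)$, uniformly in $\|\phi\|\le1$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:sync}, the first assertion reduces to showing that $z-y\to0$ uniformly.

Suppose that $m(\infty)=\infty$. Then $\nu$ has infinite mean, hence infinite second moment, and $\omega_k\to0$ by Lemma~\ref{lem:gain}. Formula \eqref{error}, Lemma~\ref{lem:local} and Proposition~\ref{prop:energy} give $|z(t)-y(t)|\le C\,\Omega(t)\to0$.

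Suppose that $m(\infty)<\infty$, so that $K$ is integrable. Since $|f|\le K$, we have $q(t)\to q(\infty)$ uniformly. By \eqref{y}, \eqref{key} and dominated convergence, $y(t)\to q(\infty)/m(\infty)$ uniformly. By \eqref{balance},
\[
m(t)z(t)-q(t)=\sum_j\int_0^tK_j(r)\big(z(t)-x_j(t-r)\big)\,dr.
\]
The right side tends to zero uniformly, by Proposition~\ref{prop:sync} and dominated convergence. Hence $z$ has the same uniform limit as $y$.
\end{proof}

The theorem has a direct meaning for the dual process. Start a particle at agent $i$ and time $t$, and let it move backwards in time, alternating exponential waits with delayed jumps along links. By \eqref{MRE}, $x_i(t)$ is the expected value of the history at the point where the particle enters $V\times(-\infty,0]$. By \eqref{y}, $y(t)$ is the same expectation when successive links are drawn \emph{independently}, with probabilities $\pi_ia_{ij}$. Theorem~\ref{thm:main} says that the total variation distance between the two entrance distributions tends to zero, although neither need converge. In particular, the network affects the asymptotic trajectory only through $\pi$ and the measures $\nu_j$.

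\section{Consensus and the consensus value}
\label{sec:value}

With the convention $0\cdot\infty=0$, we have $m(\infty)=1+\sum_{i,j}\pi_ia_{ij}\bar\tau_{ij}$. Under (H1), this number is finite exactly when the following condition holds.
\begin{quote}
\textbf{(H2)} $\bar\tau_{ij}<\infty$ for every root link $(i,j)$.
\end{quote}
The delays on the other links are unrestricted. We first show that, when (H2) fails, the remote past decides the outcome.

\begin{prop}
\label{prop:remote}
Suppose that (H1) holds and (H2) fails. Let $\phi\in\mathcal C$ satisfy $\phi(s)\to\xi\in\mathbb R^n$ as $s\to-\infty$. If $\sum_j\xi_jK_j(t)/K(t)\to c$ as $t\to\infty$, then the solution reaches consensus with value $c$.
\end{prop}

\begin{proof}
Let $\eta>0$. By the assumptions there are constants $b$ and $C'$ such that
\[
|f(t)-cK(t)|\le\eta K(t)+C'\big(\nu((t,t+b])+1_{[0,b]}(t)\big),\qquad t\ge0.
\]
The last term is integrable in $t$. By \eqref{y},
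\[
y-c=\big(\langle\pi,\phi(0)\rangle-c\big)\,p+p*(f-cK).
\]
Since $p*K\le1$ and $p(t)\to0$ by \eqref{key}, we get $\limsup_{t\to\infty}|y(t)-c|\le\eta$. Thus $y(t)\to c$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{thm}
\label{thm:consensus}
Let the $\mu_{ij}$ be arbitrary probability measures on $[0,\infty)$.
\begin{enumerate}
\item System \eqref{sys} synchronizes from every $\phi\in\mathcal C$ if and only if (H1) holds.
\item It reaches consensus from every $\phi\in\mathcal C$ if and only if (H1) and (H2) hold. In that case
\begin{equation}
c=\frac{\langle\pi,\phi(0)\rangle+\sum_{i,j}\pi_ia_{ij}\int\!\int_{-r}^0\phi_j(s)\,ds\,\mu_{ij}(dr)}{1+\sum_{i,j}\pi_ia_{ij}\bar\tau_{ij}},
\label{value}
\end{equation}
where the sums run over the root links.
\item If (H1) holds and (H2) fails, the histories that lead to consensus form a closed, nowhere dense subspace of $\mathcal C$.
\item Under (H1), every solution that reaches consensus has the value $c=\lim_{t\to\infty}q(t)/m(t)$.
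\end{enumerate}
\end{thm}

\begin{proof}
Under (H1), synchronization follows from Theorem~\ref{thm:main}. If (H1) fails, there are two closed communicating classes. A history equal to $0$ on one and to $1$ on the other keeps these values there forever. This proves (1).

Under (H1) and (H2), Theorem~\ref{thm:main} gives consensus with value $q(\infty)/m(\infty)$, which equals \eqref{value} by Fubini's theorem. This proves the sufficiency in (2), and also (4) in this case. The necessity in (2) follows from (1) and (3).

Assume from now on that (H1) holds and $m(\infty)=\infty$. If $x(t)\to c\one$, then $K_j*(x_j-c)=o(m(t))$, because $K_j$ is bounded and $\int_0^tK_j\le m(t)\to\infty$. Hence \eqref{balance} gives $q(t)=c\,m(t)+o(m(t))$. This completes (4).

The map $\phi\mapsto x$ is linear and bounded in the sup norms. So the histories in (3) form a closed subspace, and it suffices to find one history outside it. We use histories $\varphi\one$ with $0\le\varphi\le1$, and write $y(t;\varphi)$ for the solution of \eqref{scalar}. If two such functions agree on $[-b,0]$, their forcing terms $f$ differ by at most $K(b)$. Since $p\le1$, \eqref{y} then gives
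\begin{equation}
|y(t;\varphi)-y(t;\tilde\varphi)|\le tK(b).
\label{far}
\end{equation}

Let $c_l=0$ for even $l$ and $c_l=1$ for odd $l$. Start with $\varphi_0\equiv0$ and $b_0=0$. Suppose that $\varphi_l=c_l$ on $(-\infty,-b_l]$. By Proposition~\ref{prop:remote} and Theorem~\ref{thm:main}, there is $t_l\ge l$ with $|y(t_l;\varphi_l)-c_l|\le2^{-l}$. Choose $b\ge b_l$ with $t_lK(b)\le2^{-l}$, and set $b_{l+1}=b+1$. Let $\varphi_{l+1}$ equal $\varphi_l$ on $[-b,0]$ and $c_{l+1}$ on $(-\infty,-b_{l+1}]$, with linear interpolation in between.

The functions $\varphi_l$ stabilize on bounded intervals to a continuous function $\varphi$. By \eqref{far}, $|y(t_l;\varphi)-c_l|\le2^{1-l}$. Theorem~\ref{thm:main} now shows that $\liminf x_i(t)=0$ and $\limsup x_i(t)=1$ for every $i$.
\end{proof}

If all links have the same distribution, the identity $\sum_i\pi_ia_{ij}=\pi_jd_j$ turns \eqref{value} into \eqref{atay}. For a case with infinite means, suppose that $\mu_{ij}((t,\infty))\sim b_{ij}t^{-\alpha_{ij}}$ on the root links, with $b_{ij},\alpha_{ij}>0$, and that the smallest exponent is at most one. For a history with limit $\xi$, Proposition~\ref{prop:remote} gives
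\[
c=\frac{\sum\pi_ia_{ij}b_{ij}\,\xi_j}{\sum\pi_ia_{ij}b_{ij}},
\]
where the sums run only over the root links with the smallest exponent.

Without regularity of the tails, even a constant history can fail to produce consensus. Take two agents with $a_{12}=a_{21}=1$ and no self-connections. Put $\tau_k=2^{k^2}$ and
\[
\mu_{21}=\sum_{l\ge1}2^{-l}\delta_{\tau_{2l-1}},\qquad\mu_{12}=\sum_{l\ge1}2^{-l}\delta_{\tau_{2l}},\qquad\phi\equiv(1,0)^\top.
\]
Then
\[
2q(t)=1+\int\min(r,t)\,\mu_{21}(dr),\qquad 2m(t)=2+\int\min(r,t)\,(\mu_{21}+\mu_{12})(dr).
\]
At $t=\tau_k$ the atoms below $t$ contribute $O(4^{-k}t)$, whereas the other atoms contribute an amount of order $2^{-k/2}t$. Comparing the masses of $[t,\infty)$, we find that $q/m$ tends to $1/2$ along $\tau_{2l-1}$ and to $1/3$ along $\tau_{2l}$. By Theorem~\ref{thm:consensus}, the two agents synchronize but do not converge.

\section{Concluding remarks}

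That delays can separate synchronization from consensus was observed for discrete-time networks with bounded delays in \cite{LAJ}. For the continuous-time system \eqref{sys} under (H1), Theorem~\ref{thm:consensus} shows that the separation occurs exactly when a root link has infinite mean delay. Theorem~\ref{thm:main} then identifies the synchronized motion.

Networks that violate (H1) are described by several scalar equations. Let $R_1,\dots,R_s$ be the closed communicating classes. Each is an autonomous system satisfying (H1), with its own weighted mean $z_l$ and scalar solution $y_l$. Let $P_{il}$ be the probability that the chain started at $i$ is absorbed in $R_l$. The vector $\zeta$ with components $\zeta_i=\sum_lP_{il}z_l$ satisfies $A\zeta=\zeta$. The last step in the proof of Proposition~\ref{prop:sync}, applied to $x_i-\zeta_i$, again gives $\alpha\le A\alpha$, and now $\alpha$ vanishes on every closed class. Hence $\alpha=0$, and
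\[
x_i(t)-\sum_lP_{il}\,y_l(t)\to0
\]
uniformly in $\|\phi\|\le1$.

The constants in our estimates depend on the network, and the density argument in Lemma~\ref{lem:gain} gives no rate. We have not determined the speed of convergence in Theorem~\ref{thm:main}, nor conditions under which the reduction holds for countably many agents.

\end{document}
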